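\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{Private Matrix Multiplication over the Reals\\ and the Price of a Finite Query Alphabet}
\author{Claude}
\date{Autonomous unpublished manuscript}
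\maketitle

\begin{abstract}
In Private and Secure Matrix Multiplication (PSMM) and Fully Private Matrix Multiplication (FPMM), a master selects matrices from public libraries and hides their indices from any $T$ colluding workers. Zhu and Li derive such strategies from secure multiplication codes, using uniformly random queries that align all undesired matrices in $T$ dimensions. We ask what becomes of these queries over the real numbers, which have no uniform distribution. Our model has exact arithmetic, linear queries, one block product per worker, and a linear decoder that may depend on the master's randomness. We show that perfect privacy is attainable with integer queries, $T$ dimensions, and the recovery threshold of the underlying rational polynomial or Lagrange code. These queries are unbounded. With $T+1$ dimensions, they can be confined to one finite set of integers for all library sizes. For $T\ge2$ the extra dimension is necessary: no finite real alphabet permits $T$ dimensions once the library is large. For PSMM without partitioning, with $T\ge2$, at least $2T+2$ workers, and a confidential matrix with more than $T$ entries, the optimal threshold for arbitrarily large libraries is $2T+1$ with unrestricted queries and $2T+2$ with a fixed finite alphabet.
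\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{oded} computing allows a master to spread a matrix product over $N$ workers and to finish as soon as any $K$ of them respond. The number $K$ is the \emph{recovery threshold}. Often one factor or both come from public libraries, and the sensitive information is which matrices were selected. In \emph{Private and Secure Matrix Multiplication} (PSMM), the master computes $\bA\bB^{(\theta)}$ while hiding its own matrix $\bA$ and the index $\theta$ from any $T$ colluding workers. In \emph{Fully Private Matrix Multiplication} (FPMM), it computes $\bA^{(\theta_1)}\bB^{(\theta_2)}$ while hiding both indices.

Zhu and Li \cite{ZL} solve both problems by starting from a code for \emph{Secure Matrix Multiplication} (SMM). A worker receives one coefficient for each block of a library. The coefficients are arranged so that all undesired blocks fall into the $T$ dimensions that the SMM code reserves for its masks. The recovery threshold is therefore that of the SMM code.

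This alignment works over every field. The privacy argument, however, needs noise that is uniform on the field. Applications such as the recommender system described in \cite{ZL} have real data, and embedding such data in a finite field brings quantization and overflow \cite{ALCC,MH}. Computing directly over $\R$ with large Gaussian noise, as in those two works, leaves some leakage. For queries there is a further concern: we would like their coefficients to be integers of a fixed word length. This leads to the following question.

\vspace{1mm}
\noindent\emph{Do perfectly private aligned queries exist over the reals, and can their coefficients be drawn from a fixed finite alphabet?}
\vspace{1mm}

Both answers are yes, and the second has an exact price. We work with linear queries, one block product per worker, and linear decoding in exact arithmetic. The decoder may use the master's randomness. Our contributions are as follows.
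\begin{itemize}
\item Polynomial and Lagrange SMM codes with rational coefficients yield perfectly private PSMM and FPMM strategies over $\R$ with the same recovery threshold. The queries are unbounded integers.
\item With $T+1$ masks per library in place of $T$, the queries can be taken from a finite set of integers that does not depend on the library sizes.
\item For $T\ge2$, every strategy with a given finite query alphabet needs $T+1$ interference dimensions once the library is large enough. This determines the optimal PSMM threshold for unpartitioned matrices and large libraries, under the size conditions of Theorem~\ref{thm:exact}.
\end{itemize}

The constructions share one idea. The master prepares messages for more than $N$ evaluation points and sends only $N$ of them. It chooses these points after seeing the noise, with a slight bias that cancels the leakage to every set of $T$ workers simultaneously.

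\subsection{Related Work}
\subsubsection*{Private Matrix Multiplication}
Strategies without collusion appear in \cite{KL,ASK,LH,YA}. They already use random evaluation points, following Kim and Lee \cite{KL}. The form of our queries and the alignment argument come from \cite{ZL}. Later work treats coded storage \cite{ZLL}, groups of products \cite{TD}, and converse bounds with decoder side information \cite{AN}. The underlying SMM codes continue to improve \cite{GASP,BDT}. We know of no earlier study of perfectly private queries for PSMM or FPMM over $\R$ with $T\ge2$, or of the effect of their alphabet on alignment.

\subsubsection*{Secure Computation on Real Data}
Analog Lagrange coding \cite{ALCC} and analog SMM \cite{MH} trade leakage against numerical accuracy. Differentially private multiplication \cite{HC} likewise accepts some leakage. Perfect secret sharing on a continuum is classical \cite{BS}, but we also need the real products of the shares to be linearly decodable.

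\subsubsection*{Techniques}
Lemma~\ref{lem:small} is a quantitative form of the invertibility of inclusion matrices \cite{Got,Wil}. Lemma~\ref{lem:large} uses the local weight corrections developed for fractional clique decompositions \cite{BKLMO,GKLO}. Making almost $T$-wise independence exact is the subject of \cite{AGM}. Two-sided geometric noise is standard in differential privacy \cite{GRS}, and removing a secret shift from a single observation by rejection sampling is standard in lattice cryptography \cite{Lyu}.

\subsection{Organization}
Section~\ref{sec:model} gives the model and Section~\ref{sec:prelim} the preliminaries. The results are stated in Section~\ref{sec:main}. Sections~\ref{sec:strat} and~\ref{sec:conv} contain the strategies and the converse bounds. Section~\ref{sec:comp} compares them with earlier work, and Section~\ref{sec:concl} lists open problems.

\subsubsection*{Notation}
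We write $[n]=\{1,\dots,n\}$. A $T$-set is a set with $T$ elements. For a vector, a set of vectors, or a distribution on vectors, the subscript $\cT$ denotes projection to the coordinates in $\cT$. Unless marked otherwise, norms are Euclidean (Frobenius for matrices), and $e_t$ is a standard basis vector.

\section{Problem Formulations}\label{sec:model}
Throughout, $N>T\ge1$. Every worker stores $\bB^{(1)},\dots,\bB^{(V)}\in\R^{\omega\times\gamma}$. In FPMM it also stores $\bA^{(1)},\dots,\bA^{(U)}\in\R^{\lambda\times\omega}$. The master's \emph{secret} is $(\bA,\theta)\in\R^{\lambda\times\omega}\times[V]$ in PSMM and $(\theta_1,\theta_2)\in[U]\times[V]$ in FPMM. When treating both problems together, we write $\theta$ for $\theta_2$. Left factors are split into $m\times p$ equal blocks and right factors into $p\times n$ equal blocks. A strategy has three phases.
\begin{itemize}
\item \textbf{Sharing:} The master draws messages from a distribution that depends on the secret but not on the libraries. Worker $i$ receives a real \emph{query coefficient} $q^{(v)}_{\ell,j,i}$ for each block $\bB^{(v)}_{\ell,j}$. In FPMM it also receives one for each block $\bA^{(u)}_{k,\ell}$. In PSMM it instead receives a real $\frac\lambda m\times\frac\omega p$ matrix $\widetilde\bA_i$.
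\item \textbf{Computation:} Worker $i$ forms $\widetilde\bB_i=\sum_{v,\ell,j}q^{(v)}_{\ell,j,i}\bB^{(v)}_{\ell,j}$. In FPMM it forms $\widetilde\bA_i$ in the same way. It returns $\widetilde\bA_i\widetilde\bB_i$.
\item \textbf{Reconstruction:} The master decodes from $K$ responses.
\end{itemize}
We impose two constraints.
\begin{itemize}
\item \textbf{Privacy Constraint:} For every $T$-set of workers, the joint distribution of their messages does not depend on the secret.
\item \textbf{Correctness Constraint:} For every secret, with probability one, every block of the desired product is a linear combination of any $K$ responses. The coefficients may depend on the secret and the master's randomness, but must work for all values of the libraries.
\end{itemize}
The first constraint gives the zero mutual information conditions of \cite{ZL}, including the security of $\bA$, for any distribution of the secret that is independent of the libraries. Unlike the strategies of \cite{ZL}, ours generate the two parts of a message jointly, and their decoding coefficients are random.

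A strategy \emph{has alphabet} $\Lambda\subseteq\R$ if all its query coefficients lie in $\Lambda$. This does not restrict $\widetilde\bA_i$ in PSMM. Let $q^{(v)}_{\ell,j}\in\R^N$ collect the coefficients of one block across the workers. The \emph{interference dimension} of the right library is the least $D$ such that, for every secret, almost surely
\[
\dim\spn\{q^{(v)}_{\ell,j}: v\ne\theta,\ \ell\in[p],\ j\in[n]\}\le D.
\]
It is defined in the same way for the left library. The strategies of \cite{ZL} align the interference in $T$ dimensions.

\section{Preliminaries: SMM Codes and Weights}\label{sec:prelim}
\subsection{Rational SMM Codes}
Let $\cX$ be a finite \emph{pool} of points and let $T_A,T_B\ge T$. A \emph{$(T_A,T_B)$-code} with threshold $K$ consists of encodings with rational coefficients,
\begin{align*}
f(\alpha)&=\sum_{k,\ell}\phi_{k,\ell}(\alpha)\bA_{k,\ell}+\sum_{t=1}^{T_A}\zeta_t(\alpha)\bZ^{\bA}_t,\\
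h(\alpha)&=\sum_{\ell,j}\psi_{\ell,j}(\alpha)\bB_{\ell,j}+\sum_{t=1}^{T_B}\xi_t(\alpha)\bZ^{\bB}_t,
\end{align*}
for $\alpha\in\cX$, that satisfy two conditions.
\begin{itemize}
\item[C1] For any $K$ points, the blocks of $\bA\bB$ are fixed rational combinations of the products $f(\alpha)h(\alpha)$, for all values of the data and the masks.
\item[C2] Any $T_A$ of the vectors $\zeta(\alpha)$ are linearly independent, as are any $T_B$ of the vectors $\xi(\alpha)$.
\end{itemize}
Let $K(T_A,T_B)$ be the least $K$ for which such codes exist on arbitrarily large pools.

The codes used in \cite{ZL} are examples, with positive integers as points. Let $R$ be the rank of a bilinear algorithm over $\mathbb{Q}$ for the $m\times p$ by $p\times n$ product. A Lagrange code interpolates the $R$ inputs of the algorithm at $x=-1,\dots,-R$ and multiplies the $t$-th mask by $x^{t-1}\prod_{r=1}^R(x+r)$. Counting degrees gives
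\begin{equation}\label{eq:lag}
K(T_A,T_B)\le 2R+T_A+T_B-1.
\end{equation}
For polynomial codes, a square matrix $(\alpha_i^{c_j})$ with distinct positive nodes and distinct exponents is invertible, by Descartes' rule of signs. Hence the exponents in \cite[Lemma 2]{ZL} give
\begin{multline}\label{eq:poly}
K(T,T)\le\min\{(m+1)(np+T),\\ (n+1)(mp+T),\ 2mpn+2T\}-1.
\end{multline}
For the same reason, any integer degree table with distinct mask exponents \cite{GASP,BDT} gives a code whose threshold is its number of distinct entries.

We normalize every code as follows. Rescaling the masks makes $\zeta$ and $\xi$ integral. By C2, for each $\psi=\psi_{\ell,j}$ and each $T$-set $\cS\subseteq\cX$, there is a rational vector $d_\cS$ with
\begin{equation}\label{eq:shift}
\ip{d_\cS}{\xi(\alpha)}=\psi(\alpha)\quad\text{for all }\alpha\in\cS.
\end{equation}
The same holds for $\phi_{k,\ell}$ and $\zeta$. Multiplying all $\phi_{k,\ell}$ and $\psi_{\ell,j}$ by one positive integer preserves C1 and makes all these vectors integral.

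\subsection{Decomposable Weights}
A function $w$ on the $T$-subsets of $\cX$ is \emph{decomposable} if there is a nonnegative function $y$ on the $N$-subsets of $\cX$ with
\[
\sum_{\cI\supseteq\cS}y(\cI)=w(\cS)\quad\text{for every $T$-set }\cS.
\]
Put $\delta=2^{-T}\binom NT^{-1}$. The next two lemmas are proved in the Appendix, with explicit formulas for $y$.

\begin{Lemma}\label{lem:small}
If $|\cX|=N+T$, $c>0$, and $|w(\cS)-c|\le\delta c$ for all $\cS$, then $w$ is decomposable.
\end{Lemma}

A \emph{complex} $\cC$ is a family of subsets of $\cX$ of size at most $T$ that is closed under taking subsets. It has \emph{defect at most $E$} if, for each $\cJ\in\cC$ with $|\cJ|<T$, at most $E$ points $a$ satisfy $\cJ\cup\{a\}\notin\cC$.

\begin{Lemma}\label{lem:large}
For all $N,T,E$ there is a pool size $M$ with the following property. Let $\cC$ be a complex of defect at most $E$. If $|w(\cS)-1|\le\delta/2$ for $\cS\in\cC$ and $w(\cS)=0$ otherwise, then $w$ is decomposable.
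\end{Lemma}

\section{Main Results}\label{sec:main}
All statements refer to the model of Section~\ref{sec:model}, in which privacy is perfect and recovery is exact.

\begin{Theorem}\label{thm:unb}
Let $N\ge K(T,T)$. For all library sizes, there are PSMM and FPMM strategies over $\R$ with recovery threshold $K(T,T)$, interference dimension at most $T$, and alphabet $\Z$. The query coefficients have exponentially decaying tails, with constants that depend only on $m,p,n,N,T$.
\end{Theorem}

Theorem~\ref{thm:unb} is proved in Section~\ref{sec:unb}, using a pool of $N+T$ points. It places no bound on the entries of $\bA$.

\begin{Theorem}\label{thm:fin}
There is a finite set $\Lambda\subset\Z$, depending only on $m,p,n,N,T$, for which the following strategies with alphabet $\Lambda$ exist for all library sizes:
\begin{enumerate}
\item a PSMM strategy with recovery threshold $K(T,T+1)$;
\item an FPMM strategy with recovery threshold $K(T+1,T+1)$.
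\end{enumerate}
In each case $N$ is assumed to be at least the stated threshold, and the interference dimension is at most $T+1$.
\end{Theorem}

Theorem~\ref{thm:fin} is proved in Section~\ref{sec:fin}. Combining the two theorems with \eqref{eq:lag} gives the following.

\begin{Corollary}\label{cor:lag}
Given enough workers, both problems admit the threshold $2R+2T-1$ with integer queries. With a finite alphabet independent of the library sizes, PSMM admits $2R+2T$ and FPMM admits $2R+2T+1$.
\end{Corollary}

The extra dimension in Theorem~\ref{thm:fin} is needed by every strategy, whether or not it comes from an SMM code.

\begin{Theorem}\label{thm:conv}
Let $T\ge2$ and let $\Lambda\subset\R$ be finite. There is $V_0=V_0(\Lambda,N,T)$ such that, for $V\ge V_0$ and any $m,p,n$, every PSMM or FPMM strategy with alphabet $\Lambda$ has interference dimension at least $T+1$ for the right library. By symmetry, the same holds for the left library in FPMM when $U\ge V_0$.
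\end{Theorem}

For fixed $N$ and $T$, let $K_{\mathrm{any}}$ be the least threshold achievable for all library sizes. Let $K_{\mathrm{fin}}$ be the least threshold achievable for all library sizes with one finite alphabet.

\begin{Theorem}\label{thm:exact}
Let $m=p=n=1$ and $T\ge2$.
\begin{enumerate}
\item For PSMM with $N\ge2T+2$ and $\lambda\omega>T$,
\[
K_{\mathrm{any}}=2T+1,\qquad K_{\mathrm{fin}}=2T+2.
\]
\item For FPMM with $N\ge2T+3$,
\[
K_{\mathrm{any}}=2T+1,\qquad 2T+2\le K_{\mathrm{fin}}\le2T+3.
\]
\end{enumerate}
\end{Theorem}

Theorems~\ref{thm:conv} and~\ref{thm:exact} are proved in Section~\ref{sec:conv}.

\begin{Remark}
The FPMM strategy of Theorem~\ref{thm:fin} has finitely many decoding coefficients, all rational. It therefore also works over every field $\mathbb{F}_q$ of sufficiently large characteristic. There a query coefficient takes a number of bits independent of $q$, in place of the $\log_2q$ bits used in \cite{ZL}.
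\end{Remark}

\section{Computation Strategies over the Reals}\label{sec:strat}
We begin with the smallest case involving collusion.

\begin{Example}
Consider FPMM with $m=p=n=1$, $T=2$ and $N=5$. Take the pool $\cX=\{-3,\dots,3\}$. The coefficient of $\bB^{(v)}$ at the point $\alpha$ is
\[
\mathbf{1}[v=\theta_2]\,\alpha^2+z^{(v)}_2\alpha+z^{(v)}_1,
\]
and the left library is treated alike. The responses lie on a polynomial of degree at most four, whose coefficient of $\alpha^4$ is the desired product.

Start with independent integer noise vectors of law $\nu(z)\propto e^{-\|z\|_1/900}$. At a pair $\cS=\{a,b\}$, the term $\alpha^2$ has the same effect as shifting the noise by $d_\cS=(-ab,a+b)$, and $\|d_\cS\|_1\le11$. Let $w(\cS)$ be the product of $\nu(z+d_\cS)/\nu(z)$ over the two desired matrices. Then $|w(\cS)-1|\le1/40$. For a $5$-set $\cI$, put
\[
y(\cI)=\tfrac1{10}\sum_{\cS\subset\cI}w(\cS)-\tfrac3{20}\sum_{|\cS\setminus\cI|=1}w(\cS)+\tfrac35\,w(\cX\setminus\cI).
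\]
These numbers are nonnegative, and their sum over $\cI\supset\cS$ is $w(\cS)$. The master draws the noise and $\cI$ jointly, with probability proportional to $y(\cI)$ times the original probability of the noise. It assigns the points of $\cI$ to the workers in random order. Given that two workers hold $\cS$, the noise has been reweighted by exactly $w(\cS)$, which cancels the shift. They see pure noise.
\end{Example}

\subsection{Queries and Selection of Points}
Fix a code on a pool $\cX$ of size $M$. As in \cite{ZL}, the coefficient of $\bB^{(v)}_{\ell,j}$ at the point $\alpha$ is
\begin{equation}\label{eq:query}
q^{(v)}_{\ell,j}(\alpha)=\mathbf{1}[v=\theta]\,\psi_{\ell,j}(\alpha)+\ip{z^{(v)}_{\ell,j}}{\xi(\alpha)},
\end{equation}
where now $z^{(v)}_{\ell,j}\in\Z^{T_B}$. A worker holding $\alpha$ then computes $h(\alpha)$ for the data $\bB^{(\theta)}$ and the masks $\bZ^{\bB}_t=\sum_{v,\ell,j}z^{(v)}_{\ell,j,t}\bB^{(v)}_{\ell,j}$. In FPMM the left library is queried in the same way. In PSMM the master sends the encoding $f(\alpha)$ of $s\bA$, for a scalar $s>0$ that it keeps.

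By C1, any $K$ distinct points allow decoding, whatever the noise. The interference dimensions are at most $T_A$ and $T_B$. It remains to choose the distributions so that privacy holds.

Fix the secret, and let $W$ denote all the noise, with a \emph{proposal law} $P$. It determines a message $Q_\alpha$ for every $\alpha\in\cX$. A nonnegative weight $w$, depending on $W$, \emph{corrects} the messages to probability laws $\mu_\cS$ if
\begin{equation}\label{eq:correct}
\E_P\big[w(\cS)F(Q_\cS)\big]=\int F\,d\mu_\cS
\end{equation}
for every $T$-set $\cS$ and every measurable $F\ge0$.

\begin{Lemma}\label{lem:select}
Suppose that \eqref{eq:correct} holds and that $w$ always has a decomposition $y_W$, measurable in $W$. Then
\begin{equation}\label{eq:tilt}
\binom NT\binom MT^{-1}y_W(\cI)\,P(dW)
\end{equation}
is a probability law for $(W,\cI)$. Draw $(W,\cI)$ from it, and assign the points of $\cI$ to the workers in uniformly random order. Then any $T$ workers hold a uniformly random ordered $T$-set $\cS\subseteq\cX$. Given their points, their messages have law $\mu_\cS$.
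\end{Lemma}
\begin{proof}
We have $\binom NT\sum_\cI y_W(\cI)=\sum_\cS w(\cS)$, and $\E_Pw(\cS)=1$ by \eqref{eq:correct}. So \eqref{eq:tilt} has total mass one. Fix $T$ workers and an ordering of a $T$-set $\cS$. The expectation of $F(Q_\cS)$ on the event that the workers hold this ordered set is
\begin{multline*}
\binom NT\binom MT^{-1}\frac{(N-T)!}{N!}\,\E_P\Big[F(Q_\cS)\sum_{\cI\supseteq\cS}y_W(\cI)\Big]\\
=\frac{(M-T)!}{M!}\int F\,d\mu_\cS.
\end{multline*}
This proves both claims.
\end{proof}

Privacy follows whenever the laws $\mu_\cS$ do not depend on the secret. It holds even if each worker is told its own point.

Under our proposal laws, the noise vectors of different blocks and the masks of $\bA$ are independent. We can therefore correct each part separately and multiply the weights. An undesired block has weight one. A desired block is corrected to the law of an undesired block, and the encoding of $\bA$ is corrected to that of the zero matrix. The resulting product law $\mu_\cS$ does not depend on the secret. Thus we only need to find such weights with a decomposable product.

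\subsection{Strategies with Unbounded Integer Queries}\label{sec:unb}
Use a $(T,T)$-code on $N+T$ points. Give each $z^{(v)}_{\ell,j}$ the law $\nu(z)\propto e^{-\|z\|_1/\sigma}$ on $\Z^T$. For a desired block with noise $z$, equations \eqref{eq:shift} and \eqref{eq:query} give $q(\alpha)=\ip{z+d_\cS}{\xi(\alpha)}$ on $\cS$. By a change of summation variable, the weight
\begin{equation}\label{eq:geo}
w(\cS)=\frac{\nu(z+d_\cS)}{\nu(z)}
\end{equation}
corrects this block to the law of an undesired block. It satisfies $|\log w(\cS)|\le\|d_\cS\|_1/\sigma$.

For PSMM we must also hide $\bA$. A fixed shift of a Gaussian has an unbounded likelihood ratio, so we let the scalar $s$ depend on the masks.

\begin{Lemma}\label{lem:gauss}
Let $T_A=T$ and $0<\eta<1$, and let the masks $\bZ=(\bZ^{\bA}_t)_{t\in[T]}$ have independent standard Gaussian entries. For every $\bA$ there are a scalar $s=s(\bZ)>0$ and a weight that corrects the encoding of $s\bA$ to the encoding of zero, with
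\[
(1-\eta)e^{-2\eta}\le w(\cS)\le(1+\eta)e^{2\eta}.
\]
\end{Lemma}
\begin{proof}
For $\bA=0$ take $s=w=1$. Otherwise, by \eqref{eq:shift} for $\phi$ and $\zeta$, there is a tuple $\bD_\cS$ of $T$ linear combinations of the blocks of $\bA$ with the following property. On $\cS$, encoding $s\bA$ with masks $\bZ$ is the same as encoding zero with masks $\bZ+s\bD_\cS$. We have $\|\bD_\cS\|\le\kappa\|\bA\|$ for a constant $\kappa>0$ of the code.

Let $\Pi$ project each mask orthogonally onto the span of the blocks of $\bA$, and set
\[
s(\bZ)=\frac{\eta}{\kappa\|\bA\|\sqrt{1+\|\Pi\bZ\|^2}}.
\]
Then $\|\nabla s\|\,\|\bD_\cS\|\le\eta$. So $\Psi(\bZ)=\bZ+s(\bZ)\bD_\cS$ is the identity plus a smooth contraction, and is a diffeomorphism. Its Jacobian determinant is $1+\ip{\nabla s}{\bD_\cS}\in[1-\eta,1+\eta]$. By a change of variables,
\[
w(\cS)=\big(1+\ip{\nabla s}{\bD_\cS}\big)\,e^{(\|\bZ\|^2-\|\Psi(\bZ)\|^2)/2}
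\]
is a correcting weight. Since $\Pi\bD_\cS=\bD_\cS$, the exponent has absolute value at most
\[
s\|\Pi\bZ\|\,\|\bD_\cS\|+\tfrac12s^2\|\bD_\cS\|^2\le\eta+\tfrac12\eta^2\le2\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unb}]
The total weight has at most $mp+pn$ factors of the form \eqref{eq:geo}, and in PSMM one factor from Lemma~\ref{lem:gauss}. Choose $\sigma$ large and $\eta$ small, so that it always lies in $[1-\delta,1+\delta]$. This choice depends only on the code, $N$ and $T$. Lemmas~\ref{lem:small} and~\ref{lem:select} give privacy. Under \eqref{eq:tilt}, the density of $W$ with respect to $P$ is the average of $w(\cS)$, which is at most $2$. The exponential tails are therefore preserved.
\end{proof}

For $\bA\ne0$, the same density bound gives
\[
\E[s^{-2}]\le2(\kappa/\eta)^2(1+Tmp)\|\bA\|^2,
\]
which controls the factor $1/s$ applied by the decoder. Applying Lemma~\ref{lem:gauss} to both factors also gives perfectly secure SMM over $\R$ with threshold $K(T,T)$.

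\begin{Remark}\label{rem:pool}
For Lagrange codes, the $T$ spare points are necessary if the workers know their points and the queries have finite variance. Suppose that $V\ge2$, $N\ge2R+2T-1$ and $M<N+T$. Let the noise in \eqref{eq:query} and the distinct points $\alpha_1,\dots,\alpha_N$ have any joint law. Choose $r,\ell,j$ with $\psi_{\ell,j}(-r)\ne0$, and put $q=q^{(1)}_{\ell,j}$. Then $q(-r)^2$ is positive for $\theta=1$ and zero otherwise. Interpolation writes it as $\sum_ic_{\alpha_i}(\cI)q(\alpha_i)^2$, where $\cI=\{\alpha_1,\dots,\alpha_N\}$. Moreover,
\[
\mathbf{1}[\cI=\cI_0]=\prod_{\beta\in\cX\setminus\cI_0}\Big(1-\sum_i\mathbf{1}[\alpha_i=\beta]\Big)
\]
has at most $T-1$ factors. So $q(-r)^2$ is a sum of integrable functions, each of the view of at most $T$ workers. Privacy would make its mean independent of $\theta$, a contradiction. The case $M=N$ rules out fixed evaluation points.
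\end{Remark}

\subsection{Strategies with a Finite Query Alphabet}\label{sec:fin}
With bounded noise, the weights can be far from one near the boundary of the support. One extra mask lets us choose a support on which every weight is either zero or close to one, and on which the zeros are sparse.

Let $T_B=T+1$. For each $T$-set $\cS$, let $\bn_\cS\in\Z^{T+1}$ be a primitive vector orthogonal to $\xi(\alpha)$ for all $\alpha\in\cS$. By C2, $\ip{\xi(a)}{\bn_\cS}\ne0$ for $a\notin\cS$. Define the polytope
\[
\cP=\Big\{\sum_\cS t_\cS\bn_\cS:\ |t_\cS|\le1\Big\}.
\]
It is symmetric about zero. It is also full-dimensional, since the vectors $\bn_\cS$ with $\cS$ inside one $(T+1)$-set form a basis. Fix $r_0$ so that all vectors $d_\cS$ lie in $r_0\cP$.

For a large parameter $r$, let the noise of an undesired block be uniform on $\Z^{T+1}\cap r\cP$. Let the noise of a desired block be uniform on $\Z^{T+1}\cap(r+r_0)\cP$.

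\begin{Lemma}\label{lem:zono}
For every $\eta>0$ and all sufficiently large $r$, a desired block can be corrected to the law of an undesired block by a weight of the following kind. For each value $z$ of the noise there is a complex $\cC_z$ of defect at most $T+1$, such that $|w(\cS)-1|\le\eta$ for $\cS\in\cC_z$ and $w(\cS)=0$ otherwise.
\end{Lemma}
\begin{proof}
Write $q(\alpha)=\psi(\alpha)+\ip z{\xi(\alpha)}$. All implied constants below are independent of $r$ and $z$.

\emph{The weight.} Let $C(r)=|\Z^{T+1}\cap r\cP|$, and let $c_\cS(z,r)$ count the integers $k$ with $z+k\bn_\cS\in r\cP$. Put
\[
w(\cS)=\frac{c_\cS(z+d_\cS,r)/C(r)}{c_\cS(z,r+r_0)/C(r+r_0)}.
\]
Two integer noise vectors give the same values on $\cS$ exactly when they differ by an integer multiple of $\bn_\cS$. So the numerator is the probability of the values $q_\cS$ for an undesired block, and the denominator is their probability for the desired block. Every value that is possible for an undesired block is possible for the desired one, because $r\cP-d_\cS\subseteq(r+r_0)\cP$. This proves \eqref{eq:correct}.

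\emph{Its size.} Let $\cC_z$ consist of the sets $\cJ$ with $|\cJ|\le T$ for which some real $x\in r\cP$ satisfies $\ip x{\xi(\alpha)}=q(\alpha)$ on $\cJ$. This is a complex. A $T$-set $\cS$ belongs to it exactly when the line $z+d_\cS+\R\bn_\cS$ meets $r\cP$. If it does not, then $w(\cS)=0$.

For $x\in\cP+\R\bn_\cS$, let $\Delta(x)$ be the length of the interval $\{t:x+t\bn_\cS\in\cP\}$. Its endpoints are a maximum and a minimum of finitely many affine functions of $x$, so $\Delta$ is Lipschitz. Also $\Delta\ge2$, because $t_\cS$ ranges over $[-1,1]$ in the definition of $\cP$. For $\cS\in\cC_z$,
\begin{align*}
c_\cS(z+d_\cS,r)&=r\,\Delta\big(\tfrac{z+d_\cS}{r}\big)+O(1),\\
c_\cS(z,r+r_0)&=(r+r_0)\,\Delta\big(\tfrac{z}{r+r_0}\big)+O(1).
\end{align*}
The two arguments of $\Delta$ differ by $O(1/r)$, and $C(r+r_0)/C(r)\to1$. Hence $w(\cS)\to1$, uniformly in $z$ and $\cS\in\cC_z$.

\emph{The defect.} For $u\in\R^{T+1}$, put
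\[
\|u\|_*=\max_{x\in\cP}\ip ux=\sum_\cS|\ip u{\bn_\cS}|.
\]
For each $\cJ$ with $|\cJ|\le T$, the image of $\cP$ under $x\mapsto(\ip x{\xi(\alpha)})_{\alpha\in\cJ}$ is a polytope. So $\cJ\in\cC_z$ is equivalent to finitely many inequalities
\begin{equation}\label{eq:facet}
\sum_{\alpha\in\cJ}b_\alpha q(\alpha)\le r\,\Big\|\sum_{\alpha\in\cJ}b_\alpha\xi(\alpha)\Big\|_*,
\end{equation}
where the list of vectors $b$ does not depend on $r$ or $z$.

Fix $z$, write $z=(r+r_0)\sum_\cS t_\cS\bn_\cS$ with $|t_\cS|\le1$, and fix $\cJ\in\cC_z$ with $|\cJ|<T$. Call a point $a$ \emph{bad} if $\cJ\cup\{a\}\notin\cC_z$. For a bad $a$, take a violated inequality \eqref{eq:facet} for $\cJ\cup\{a\}$, and let $u_a=\sum b_\alpha\xi(\alpha)$. Here $b_a\ne0$, since $\cJ\in\cC_z$. The violation says that $\ip{u_a}z\ge r\|u_a\|_*-O(1)$. Therefore
\[
\sum_\cS\big(|\ip{u_a}{\bn_\cS}|-t_\cS\ip{u_a}{\bn_\cS}\big)=O(1/r).
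\]
Each term is nonnegative, and $u_a$ comes from a fixed finite list. For large $r$ it follows that
\begin{equation}\label{eq:sign}
\ip{u_a}{\bn_\cS}\ne0\ \Longrightarrow\ t_\cS\ip{u_a}{\bn_\cS}>0.
\end{equation}

Let $k=T+1-|\cJ|\ge2$, and suppose that $a_0,\dots,a_k$ are distinct bad points. The quotient of $\R^{T+1}$ by $\spn\{\xi(\alpha):\alpha\in\cJ\}$ has dimension $k$. In it, $u_{a_i}$ is a nonzero multiple of $\xi(a_i)$, so any $k$ of these vectors are independent by C2. They therefore satisfy a relation $\sum_i\beta_iu_{a_i}=0$ in the quotient, with all $\beta_i\ne0$. As $k+1\ge3$, two coefficients have the same sign, say $\beta_0$ and $\beta_1$. For the $T$-set $\cS=\cJ\cup\{a_2,\dots,a_k\}$ we obtain
\[
\beta_0\ip{u_{a_0}}{\bn_\cS}+\beta_1\ip{u_{a_1}}{\bn_\cS}=0.
\]
Both inner products are nonzero, so they have opposite signs. This contradicts \eqref{eq:sign}. There are thus at most $k\le T+1$ bad points.
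\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fin}]
Let $E=(mp+pn)(T+1)$ and take $M$ from Lemma~\ref{lem:large}. On $M$ points, choose a $(T,T+1)$-code for PSMM or a $(T+1,T+1)$-code for FPMM. Apply Lemma~\ref{lem:zono} to every desired library block, and in PSMM apply Lemma~\ref{lem:gauss} to $\bA$.

The intersection of the complexes of the desired blocks is a complex of defect at most $E$. The product of the weights vanishes outside it. For small $\eta$ and large $r$, the product is within $\delta/2$ of one inside it. Lemmas~\ref{lem:large} and~\ref{lem:select} give privacy.

All noise vectors lie in fixed bounded sets, so \eqref{eq:query} takes finitely many integer values. No choice depended on $U$, $V$ or the matrix dimensions.
\end{proof}

\subsection{Communication Cost and Computation Complexity}
Each worker forms the same kind of linear combinations as in \cite{ZL} and multiplies one pair of blocks. Counted in real symbols and normalized as there, the download cost is $K/(mn)$ and the PSMM upload cost is $N/(mp)$.

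The new work is the sampling of \eqref{eq:tilt}. Since all weights are at most $2$, rejection sampling produces $W$ in two trials on average. The set $\cI$ is then drawn with probability proportional to $y_W(\cI)$. The weights involve only the noise of the desired blocks and, in PSMM, the inner products among the $mp+T$ blocks and masks. Apart from these inner products, the selection cost is independent of the libraries and the matrix dimensions. It does grow quickly with $N$ and $T$.

\section{Converse Bounds}\label{sec:conv}
We first isolate a statement about queries. Let $\theta$ be uniform on $[V]$. Call random vectors $y_1,\dots,y_V\in\R^N$ a \emph{private system} if
\begin{enumerate}
\item for each $T$-set $\cT$, the array $((y_v)_\cT)_{v\in[V]}$ is independent of $\theta$;
\item almost surely, $y_\theta\notin L:=\spn\{y_v:v\ne\theta\}$.
\end{enumerate}
We use the following fact twice:
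\begin{equation}\label{eq:fact}
x\notin L,\ \ x_\cT\in L_\cT\text{ for all $T$-sets }\cT\ \Longrightarrow\ \dim L\ge T.
\end{equation}
To see it, choose $\dim L$ coordinates onto which $L$ projects bijectively. The unique vector of $L$ that agrees with $x$ there differs from $x$ in some further coordinate. No vector of $L$ agrees with $x$ on all these $\dim L+1$ coordinates, so $\dim L+1>T$.

\begin{Lemma}\label{lem:conv}
(a) In every private system, $\dim L\ge T$ with probability at least $1-T\binom NT/V$.

(b) For $T\ge2$ and finite $\Lambda\subset\R$, there are $V_0$ and $\varepsilon>0$, depending only on $\Lambda,N,T$, such that every private system with entries in $\Lambda$ and $V\ge V_0$ has $\Pr(\dim L\ge T+1)\ge\varepsilon$.
\end{Lemma}
\begin{proof}
(a) Fix $\cT$. At most $T$ indices $v$ have $(y_v)_\cT$ outside the span of the other projected vectors. The set of such indices is independent of $\theta$, so it contains $\theta$ with probability at most $T/V$. Take a union bound over $\cT$ and apply \eqref{eq:fact}.

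(b) Suppose otherwise. Then there is a sequence of private systems with $V\to\infty$ and $\Pr(\dim L>T)\to0$.

\emph{Step 1: a limiting system.} Let $\pi$ be the empirical distribution of $y_1,\dots,y_V$ on $\Lambda^N$, and let $x=y_\theta$. The triple $(\pi,x,L)$ takes values in a fixed compact space, since $x$ and $L$ have finitely many possible values. Pass to a limit in distribution along a subsequence. In the limit, $\dim L\le T$ and $x\notin L$. Also $\pi(L)=1$, because $\pi(L)\ge1-1/V$ before the limit.

Since $\theta$ is uniform given the array seen by $\cT$, we have
\[
\E\big[\mathbf{1}[x_\cT=g]\,F(\pi_\cT)\big]=\E\big[\pi_\cT(g)\,F(\pi_\cT)\big]
\]
for every $g\in\Lambda^T$ and continuous $F$. This identity passes to the limit. Hence, in the limit,
\begin{equation}\label{eq:post}
\Pr(x_\cT=g\mid\pi_\cT)=\pi_\cT(g).
\end{equation}
Let $\Omega$ be the support of $\pi$. Call a value of $(\Omega,x)$ that has positive probability a \emph{configuration}. There are finitely many. By \eqref{eq:post} and \eqref{eq:fact}, each configuration has the following properties.
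\begin{itemize}
\item[P1] $x_\cT\in\Omega_\cT$ for every $T$-set $\cT$.
\item[P2] For every $\cT$ and every $g\in\Omega_\cT$, some configuration $(\Omega',x')$ has $\Omega'_\cT=\Omega_\cT$ and $x'_\cT=g$.
\item[P3] $\dim\spn\Omega=T$ and $x\notin\spn\Omega$.
\end{itemize}

\emph{Step 2: an extremal view.} By P3, we can choose a configuration and workers $i_1,\dots,i_T$ such that $\mathcal{G}=\Omega_{(i_1,\dots,i_T)}$ spans $\R^T$. Call $b\in\R^T$ with $b_T\ne0$ \emph{admissible} if some configuration and some worker $i\notin\{i_1,\dots,i_{T-1}\}$ satisfy
\[
\Omega_{(i_1,\dots,i_{T-1},i)}=\{(g_1,\dots,g_{T-1},\ip bg):g\in\mathcal{G}\}.
\]
The vector $e_T$ is admissible. There are only finitely many admissible vectors, since each maps the spanning set $\mathcal{G}$ into $\Lambda$. Choose one that maximizes $b_1/b_T$. Let $\cT=(i_1,\dots,i_{T-1},i)$ be its tuple of workers, and let $\mathcal{G}'$ be the set displayed above. It spans $\R^T$.

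Let $\tau$ be the sign of $b_T$, and choose $g\in\mathcal{G}'$ maximizing $g_1+\tau g_T$. Here $1$ and $T$ are different coordinates, because $T\ge2$. By P2, there is a configuration $(\Omega,x)$ with $\Omega_\cT=\mathcal{G}'$ and $x_\cT=g$.

\emph{Step 3: a more extreme view.} By P3, $\spn\Omega$ projects bijectively onto the coordinates $\cT$. Since $x\notin\spn\Omega$, there are a worker $a\notin\cT$ and $c\in\R^T$ with
\[
y_a=\ip c{y_\cT}\ \text{ for all }y\in\Omega,\qquad \rho:=x_a-\ip cg\ne0.
\]
For $t\in[T]$, apply P1 to $\cT$ with its $t$-th worker replaced by $a$. This gives $y\in\Omega$ with $y_a=x_a$ and $y_\cT=g+s_te_t$ for some real $s_t$. Thus
\[
g+s_te_t\in\mathcal{G}',\qquad c_ts_t=\rho\ne0.
\]
The choice of $g$ forces $s_1<0$ and $\tau s_T<0$. Hence $c_1/c_T=s_T/s_1$ has sign $\tau$. The worker $a$ shows that $b'=c_Tb+\sum_{t<T}c_te_t$ is admissible. But
\[
\frac{b'_1}{b'_T}=\frac{b_1}{b_T}+\frac{c_1}{c_Tb_T}>\frac{b_1}{b_T},
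\]
contrary to the choice of $b$.
\end{proof}

\begin{Remark}
Part (b) fails for $T=1$, as the query design of \cite{KL} shows. Let $y_\theta$ be a uniformly random permutation of $1,\dots,N$, and let each other $y_v$ be a constant vector with an independent uniform entry from $[N]$. This is a private system with $\dim L\le1$.
\end{Remark}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Fix $\theta_1$ in FPMM, or a matrix $\bA$ with $\bA_{1,1}\ne0$ in PSMM. Let $\theta$ be uniform and put $y_v=q^{(v)}_{1,1}$. The privacy constraint gives the first property of a private system.

For the second, suppose that $y_\theta=\sum_{v\ne\theta}c_vy_v$. For a block $\mathbf{E}$, take the library with $\bB^{(\theta)}_{1,1}=\mathbf{E}$, with $\bB^{(v)}_{1,1}=-c_v\mathbf{E}$ for $v\ne\theta$, and with all other blocks zero. Every response vanishes. The desired product is nonzero for a suitable $\mathbf{E}$ and, in FPMM, a suitable left library. This contradicts correctness. Lemma~\ref{lem:conv}(b) now applies.
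\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The upper bounds are Corollary~\ref{cor:lag} with $R=1$. For the lower bounds, consider a strategy with threshold $K$ and let the indices be uniform and independent. In PSMM, put $a_i=\widetilde\bA_i$ and $a=\bA$. In FPMM, let $a_i\in\R^U$ be the query of worker $i$ for the left library, and put $a=e_{\theta_1}$. Let $\mathcal{E}$ be the event that $a$ is not in the span of any $T$ of the $a_i$.

In FPMM, such a span contains at most $T$ standard basis vectors and is independent of $\theta_1$. So $\Pr(\mathcal{E})\ge1-T\binom NT/U$. In PSMM, the span is a proper subspace of $\R^{\lambda\times\omega}$, and its law does not depend on $\bA$. By Fubini's theorem, $\Pr(\mathcal{E})=1$ for Lebesgue almost every $\bA$. Fix such an $\bA$.

Let $y_v\in\R^K$ list the coefficients of $\bB^{(v)}$ at the first $K$ workers, and let $L=\spn\{y_v:v\ne\theta\}$. Since decoding works for all libraries, its coefficients $c_i$ satisfy
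\[
\sum_{i=1}^Kc_i\,y_{v,i}\,a_i=\mathbf{1}[v=\theta]\,a\qquad(v\in[V]).
\]
In particular $y_\theta\notin L$. On $\mathcal{E}$, every vector of $y_\theta+L$ must have at least $T+1$ nonzero coordinates. Some vector of this affine space has at least $\dim L$ zero coordinates. Therefore
\[
K\ge T+1+\dim L\quad\text{on }\mathcal{E}.
\]
For large libraries this gives $K>T$, so the $y_v$ form a private system on $K$ workers. By Lemma~\ref{lem:conv}(a), the event $\dim L\ge T$ then intersects $\mathcal{E}$ with positive probability, and $K\ge2T+1$. With a fixed finite alphabet, Lemma~\ref{lem:conv}(b) gives the same conclusion for the event $\dim L\ge T+1$, and $K\ge2T+2$.
\end{proof}

\section{Comparison with Related Works}\label{sec:comp}
Table~\ref{tab} compares the perfectly private strategies based on Lagrange codes. The rank $R$ is taken over $\mathbb{F}_q$ in the first row and over $\mathbb{Q}$ in the others. For polynomial codes, Theorem~\ref{thm:unb} attains the bound \eqref{eq:poly}, which is the threshold of \cite{ZL}. Theorem~\ref{thm:fin} attains it for FPMM with $T+1$ in place of $T$.

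\begin{table}[htbp]
\centering
\caption{Recovery thresholds with Lagrange codes.}\label{tab}
\setlength{\tabcolsep}{3pt}
\begin{tabular}{|c|c|c|c|c|}
\hline
 & Data & Alphabet & PSMM & FPMM\\ \hline
\cite{ZL} & $\mathbb{F}_q$ & $\mathbb{F}_q$ & $2R+2T-1$ & $2R+2T-1$\\ \hline
Theorem~\ref{thm:unb} & $\R$ & $\Z$ & $2R+2T-1$ & $2R+2T-1$\\ \hline
Theorem~\ref{thm:fin} & $\R$ & finite & $2R+2T$ & $2R+2T+1$\\ \hline
\end{tabular}
\end{table}

The analog strategies of \cite{ALCC,MH} use fixed evaluation points and assume bounded inputs. Their leakage tends to zero as the noise variance grows. Ours have zero leakage at finite variance, and Remark~\ref{rem:pool} shows that, for Lagrange queries of finite variance, this requires giving up fixed points.

Those works also optimize numerical stability, which we do not. We use real interpolation points, and the constants in Theorem~\ref{thm:fin} are large. In FPMM, that theorem does give a worst-case bound on all query and decoding coefficients that is independent of the libraries.

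\section{Conclusion}\label{sec:concl}
For linear strategies with a randomized decoder, the passage from rational SMM codes to private matrix multiplication remains valid over $\R$, with perfect privacy and no loss in recovery threshold. For $T\ge2$ and arbitrarily large libraries, a fixed finite query alphabet raises the least interference dimension from $T$ to exactly $T+1$.

Three questions remain. We have not decided between $2T+2$ and $2T+3$ for unpartitioned FPMM with a finite alphabet. We have not optimized the size of the alphabet. Finally, the converse uses the order of $\R$, and we do not know whether it holds over $\mathbb{C}$.

\appendix
\subsection{Proof of Lemma~\ref{lem:small}}
For $0\le k\le T$, define
\[
g(k)=(-1)^k\,\frac{N-T}{N-T+k}\binom N{T-k}^{-1}.
\]
Let $\cS,\cS'$ be $T$-sets with $|\cS\setminus\cS'|=r$. The complement of an $N$-set $\cI\supseteq\cS'$ is a $T$-subset of the $N$ points outside $\cS'$. Hence
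\[
\sum_{\cI\supseteq\cS'}g(|\cS\setminus\cI|)=\sum_{k=0}^r\binom rk\binom{N-r}{T-k}g(k).
\]
For $r=0$ this equals one. For $r\ge1$, write $(x)_r$ for the falling factorial. Since $\binom{N-r}{T-k}/\binom N{T-k}=(N-T+k)_r/(N)_r$, the sum equals
\[
\frac{N-T}{(N)_r}\sum_{k=0}^r(-1)^k\binom rk(N-T+k-1)_{r-1}.
\]
This is an $r$-th difference of a polynomial of degree $r-1$, so it vanishes. Each $T$-set lies in $\binom NT$ of the $N$-sets. It follows that
\[
y(\cI)=c\binom NT^{-1}+\sum_\cS g(|\cS\setminus\cI|)\,\big(w(\cS)-c\big)
\]
has the required sums.

For fixed $\cI$, there are $\binom Tk\binom N{T-k}$ sets $\cS$ with $|\cS\setminus\cI|=k$. So $\sum_\cS|g(|\cS\setminus\cI|)|\le2^T$, and $y(\cI)\ge c\binom NT^{-1}-2^T\delta c=0$. \qed

\subsection{Proof of Lemma~\ref{lem:large}}
Call a subset of $\cX$ \emph{complete} if all its subsets of size at most $T$ lie in $\cC$. A complete set with fewer than $N+T$ points remains complete after adding any point, with at most $2^{N+T}E$ exceptions. For a $T$-set $\cS\in\cC$, let $G(\cS)$ count the complete $(N+T)$-sets that contain it. For large $M$, adding points one at a time gives
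\[
\frac{(M-N-T-2^{N+T}E)^N}{N!}\le G(\cS)\le\frac{M^N}{N!}.
\]
Put $c=N!/M^N$. If $M$ is large enough in terms of $N,T,E$, then $|w(\cS)/G(\cS)-c|\le\delta c$ for every $T$-set $\cS\in\cC$.

Apply Lemma~\ref{lem:small} to $w/G$ inside each complete $(N+T)$-set, and add the resulting functions $y$. Each $T$-set $\cS\in\cC$ receives $G(\cS)$ contributions of $w(\cS)/G(\cS)$. A $T$-set outside $\cC$ lies in no complete set and receives zero. \qed

\end{document}
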